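# THE COST OF EXACT DECISIONS ON OVERLAPPING BATCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One evaluated item often counts toward several batch decisions. We determine how much evidence can stay unread when all of them must be reproduced exactly. Each item lies in $d$ slices of size $n$, two slices share at most one item, and every slice has a critical threshold gate. For every finite query interface with a binary result, and uniformly for $d\le n^{1/2-\eta}$, the optimal saving is given to leading order by a convex program with entropy constraints. Overlap is free up to a sharp logarithmic threshold. For fair result bits it is $d=\ln n/(\ln\pi-\gamma)$, where $\gamma$ is Euler's constant. With a useful symmetric hint it is $d=\ln n/(\ln 4\pi-\gamma)$. Far above the threshold, the saving per item has order $\ln(\sqrt n/d)/(d\sqrt n)$. In that range advisory hints can at most double the saving, although their benefit for a single gate is unbounded.

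## 1 INTRODUCTION

An evaluation report seldom contains a single verdict. A table of test results may be used to accept each program and also to flag each task as too hard. A data set may be sliced by source, topic and template, with a pass-rate gate on every slice. One unread result then leaves uncertainty in several counts.

Anonymous (2027) priced this uncertainty for one batch. A gate can tolerate unresolved items in proportion to its margin, the distance from its count to its threshold. At a critical threshold, a batch of size $n$ saves a fee of order $\sqrt n$. Hints enlarge the saving by locating items that the eventual certificate does not need.

Overlapping gates disagree about which items these are. An accepted slice can spare a likely failure, while a rejected slice needs it. A nearly tied slice can spare almost nothing. We therefore ask: *how many gates can share the same items before the saving is lost?*

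Our first result gives the optimal saving over all legal adaptive policies. The items left unread must lie in slices with unusually favorable margins, and relative entropy measures how rare such items are. There is also a timing constraint. A small margin becomes visible only after most of its slice has been read, when few candidates remain. Both effects enter through the single parameter $\ln(\sqrt n/d)/d$.

Our second result locates the transition. Up to an explicit multiple of $\ln n$ gates per item, the batch keeps the whole leading-order saving of disjoint slices. Above it, a positive fraction is lost. We then describe the many-gate regime, in which the value of hints is capped.

## 2 RELATED WORK

**One exact batch decision.** Optimal rules for a $k$-out-of-$n$ gate are classical (Ben-Dov, 1981; Salloum and Breuer, 1984). Ünlüyurt (2025) surveys later work. The closest paper is Anonymous (2027), whose cost theorem covers our case $d=1$ with a bounded error per slice. We take from it the query model, the net columns, the device of freezing all other items, and the plan of holding a reserve and repairing deficits.

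**Shared evidence.** Munagala et al. (2007) study queries that share expensive filters. Deshpande et al. (2014) treat simultaneous evaluation of linear thresholds, and Ghuge et al. (2025) treat functions of several halfspaces. Their guarantees are multiplicative in the total fee. In our setting full evaluation is already within a factor $1+o(1)$ of optimal, so such guarantees do not determine the saving. Sui and Tang (2026) certify top-$k$ decisions and give a worst-case separation between online and hindsight cost. We know of no earlier sharp asymptotics for overlapping gates.

**Tools.** Our first entropy bound is the argument that Impagliazzo et al. (2014) use for Chang's inequality. The selection rule has the product form of Chung and Lu (2002), truncated as in the importance-sampling analysis of Chatterjee and Diaconis (2018). One covariance estimate is a simple version of the partial-sum correlation bound of Dembo et al. (2001). Deriving a Chernoff bound from product moments follows Panconesi and Srinivasan (1997). The main new step is Lemma E, which sharpens the entropy bound by using the order in which evidence arrives.

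## 3 PROBLEM SETUP

Take a $3\times3$ table of results with a majority gate on every row and column. If the six off-diagonal entries are read and pass, all six gates accept and the diagonal stays unread. Each omitted entry needs the consent of two gates.

**Items and queries.** There are $N$ items with independent mechanisms $\omega_g$. They share a known law $\mu$, positive on a finite support. A mechanism fixes all responses on its item and a result $X_g\in\{0,1\}$. Put $p=\Pr(X_g=1)\in(0,1)$ and $\sigma^2=p(1-p)$.

Every item has the same finite graph of legal queries with positive fees. A local history is *unresolved* if both results are compatible with it. Every history can be legally continued until it is resolved. Let $v$ be the least expected fee for resolving an untouched item. This interface stays fixed as the batch grows.

**Slices and gates.** An *$(n,d)$-design* is a family of $n$-element sets of items, called slices. Each item lies in exactly $d$ slices, and two slices share at most one item. There are $Nd/n$ slices. Examples are the axis-parallel lines of $[n]^d$, and $d$ parallel classes in an affine plane of order $n$.

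Slice $s$ is accepted when
$$K_s=\sum_{g\in s}X_g\ \ge\ k=\lceil np\rceil .$$

**The saving.** Let $l_g,u_g$ be the smallest and largest results compatible with the history of $g$. Let $L_s,U_s$ be their sums over $s$. A policy is *exact* if it stops only when every slice has $L_s\ge k$ or $U_s<k$. The optimal saving is
$$\Delta=Nv-\min_{\text{exact policies}}\mathbb E[\text{total fee}].$$

## 4 PRICING SHARED UNCERTAINTY

A deterministic local policy $\pi$ may stop at any history. Its net column is
$$B_\pi^+=\Pr(\text{unresolved},X=1),\qquad B_\pi^-=\Pr(\text{unresolved},X=0),\qquad G_\pi=v-\mathbb E[\text{fee of }\pi].$$
Let $\Pi$ be the finite set of policies with $G_\pi>0$. It contains the policy that buys nothing. The single-gate prices are $\rho_\pm=\max_{\pi\in\Pi}G_\pi/B_\pi^\pm$. Write $B_\pi(z)$ and $\rho(z)$ for the plus values when $z\ge0$ and the minus values when $z<0$.

Two interfaces serve as examples.

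* The *result-only* interface sells $X$ for a fee $r$. Its one positive column $(B^+,B^-,G)$ is $(p,1-p,r)$.
* The *symmetric-hint* interface has $p=1/2$. It also sells, for a fee $c_h$, a copy of $X$ flipped with probability $\varepsilon_h\in(0,1/2)$. Reading $X$ only after a positive hint gives the column $(\varepsilon_h/2,(1-\varepsilon_h)/2,r/2-c_h)$. There is also its mirror image. When $c_h<r(1/2-\varepsilon_h)$, we call the hint *useful*. Then the first policy alone attains $\rho_+$ and its mirror alone attains $\rho_-$.

A slice margin is approximately $\sigma\sqrt n\,Z$, with $Z$ standard normal. Suppose that a slice with normalized margin $z$ assigns $\sigma\sqrt n\,h_\pi(z)$ items to policy $\pi$. Its uncertainty budget requires
$$\sum_{\pi\in\Pi}B_\pi(z)h_\pi(z)\le|z|. \tag{1}$$
An item assigned to $\pi$ then sees margins whose law is tilted by $h_\pi$. For a nonnegative random variable $H$, put
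$$\operatorname{Ent}(H)=\mathbb E[H\ln H]-\mathbb EH\ln\mathbb EH,\qquad \mathcal K(H)=\frac{\operatorname{Ent}(H)}{\mathbb EH},\qquad J_\alpha(H)=\operatorname{Ent}(H)-\alpha\,\mathbb EH .$$
We identify a function $h$ with $h(Z)$. The relative entropy of the tilt is $\mathcal K(h_\pi)$, so suitable items have frequency about $e^{-d\mathcal K(h_\pi)}$. Limiting this rarity gives the convex program
$$\Phi(\alpha)=\max\Big\{\sum_{\pi\in\Pi}G_\pi\,\mathbb Eh_\pi:\ h_\pi\ge0,\ (1)\text{ holds},\ J_\alpha(h_\pi)\le0\text{ for every }\pi\Big\}. \tag{2}$$
We call its objective the *value* of the family $(h_\pi)$.

## 5 FROM THE ENTROPY PROGRAM TO BATCH COST

The program treats the margins as known and the slices as independent. A real policy pays to learn the margins, and works on a design that may have many short cycles. The next theorem shows that the program is nevertheless accurate, once $\alpha$ is chosen correctly.

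**Theorem 1 (Saving with overlapping gates).** *Fix the interface and $\eta\in(0,1/2)$. As $n\to\infty$, uniformly over all $(n,d)$-designs with $1\le d\le n^{1/2-\eta}$,*
$$\Delta=(1+o(1))\,\frac{N\sigma}{\sqrt n}\;\Phi\!\left(\frac{\ln(\sqrt n/d)}{d}\right). \tag{3}$$

Thus the leading term depends on the design only through $N$, $n$ and $d$.

The logarithm has the following source. Up to a logarithmic factor, a slice leaves $m\approx\sqrt n/d$ items unresolved. Choosing them among all $n$ items would allow entropy $\ln(n/m)\approx\ln(d\sqrt n)$. However, a margin of size $m$ stays hidden in the fluctuation of the unread results until about $m^2$ items remain. The useful choice is therefore $m$ items among $m^2$, which allows entropy $\ln m$.

Appendix B proves this restriction for every exact policy. Appendix C gives a policy that attains it. That policy reserves slightly fewer than $m^2$ items per slice and reads the rest. It then selects each reserved item with probability proportional to a product of $d$ slice weights.

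The range of $d$ stops near a natural limit. For every $d$, Lemma D gives $\Delta\le Nv\,e^{-cd/\sqrt n}$.

## 6 HOW MANY GATES ARE FREE

Without its entropy constraints, program (2) has value $\Phi_\infty=(\rho_++\rho_-)/\sqrt{2\pi}$. The corresponding saving $\Delta_1=N\sigma\Phi_\infty/\sqrt n$ is the leading term for disjoint slices. Let $\mathrm H_2$ be binary entropy in nats, and define
$$\alpha_*=\frac{\ln4\pi-\gamma}{2}-\begin{cases}\mathrm H_2\!\Big(\dfrac{\rho_+}{\rho_++\rho_-}\Big)&\text{if one policy attains both }\rho_+\text{ and }\rho_-,\\[2mm]0&\text{otherwise.}\end{cases}$$

**Theorem 2 (Sharp threshold).** *We have $\Phi(\alpha)=\Phi_\infty$ if and only if $\alpha\ge\alpha_*$. Put $d_*=\ln n/(2\alpha_*)$ and fix $\epsilon>0$. Then*
$$\Delta/\Delta_1\to1\quad\text{if }d\le(1-\epsilon)d_*,\qquad\quad \limsup\Delta/\Delta_1<1\quad\text{if }(1+\epsilon)d_*\le d\le n^{1/2-\eta}.$$

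For fair bits this gives
$$d_*=\frac{\ln n}{\ln\pi-\gamma}\approx1.762\ln n\quad\text{(result only)},\qquad d_*=\frac{\ln n}{\ln4\pi-\gamma}\approx0.512\ln n\quad\text{(useful hint)}.$$
A hint raises the saving, but the larger saving tolerates fewer gates. The hint earns its full price only on items for which nearly all slices have the same verdict. This costs a further $\ln2$ of entropy per gate.

## 7 WHAT HINTS ARE WORTH WITH MANY GATES

Call an interface *advisory* if a result query of fee $r$ is always available and no other queries resolve the item. For one gate, the symmetric hint multiplies the saving by $\max\{1,(1-2c_h/r)/(2\varepsilon_h)\}$. This factor is unbounded as the hint improves. Overlap removes most of that advantage.

**Corollary 1 (Many gates).** *Suppose $d/\ln n\to\infty$ and $d\le n^{1/2-\eta}$. The result-only saving is*
$$\Delta_{\rm res}=(1+o(1))\,4\sqrt{2\pi}\,r\sigma\,\frac{N\ln(\sqrt n/d)}{d\sqrt n}. \tag{4}$$
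*Every advisory interface with the same $r$ and $p$ has $\Delta\le(2+o(1))\Delta_{\rm res}$. The constant $2$ is best possible, since the symmetric hint satisfies*
$$\liminf\frac{\Delta}{\Delta_{\rm res}}\ge\frac{2(1-2c_h/r)}{1+2\sqrt{\varepsilon_h}} .$$

For $d=n^\theta$, ignoring the timing constraint would overstate (4) by the factor $(1+2\theta)/(1-2\theta)$.

## 8 CONCLUSION AND FUTURE WORK

The local columns that price one exact decision also price many overlapping decisions. The additional scarce resource is the supply of items that all their gates can spare. Its entropy determines the number of free gates, the later decay of the saving, and the cap on hints.

The results are leading-order statements for one binary type with a known law. We have not determined the remainder, the cost of learning the law, or the precise behavior at $d=n^{1/2+o(1)}$. Slices with large intersections have correlated margins and need a separate analysis.

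## APPENDIX CONTENTS AND NOTATION

Appendix A studies the program. Appendices B and C prove the two halves of Theorem 1. Appendix D derives Theorem 2 and Corollary 1.

In statements about a design, $n$ is large and
$$\ell=\ln(\sqrt n/d),\qquad \alpha=\ell/d,\qquad a=\min\{\alpha,1\},\qquad m=a\sqrt n .$$
These satisfy
$$\eta\ln n\le\ell\le\tfrac12\ln n,\qquad e^\ell\le m\le\ell e^\ell,\qquad a\ge1/d\ge n^{-1/2+\eta}. \tag{5}$$
Constants $c,C>0$ depend only on the interface and $\eta$, and in Appendix C also on $\epsilon$. All asymptotic estimates are uniform over designs.

Put $b_0=\min_\omega\mu(\omega)$. At an unresolved history, both results have conditional probability at least $b_0$. Hence $B^\pm_\pi\ge b_0\Pr(\text{unresolved})$ for every local policy. Also $b_0\le B_\pi^\pm\le1$ for $\pi\in\Pi$.

We use two standard facts.

* **Product posterior.** Given a stopped query record, the mechanisms are independent, and each is conditioned only on its own history. Indeed, for a fixed private seed, a record is a product event.
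* **Berry–Esseen.** Consider a sum of independent centered variables bounded by one, with total variance $V$. Its standardized distribution function is within $C/\sqrt V$ of the normal one. In particular, an interval of length $x\ge1$ has probability at most $Cx/\sqrt V$.

## A THE ENTROPY PROGRAM

Let $I(x)=x\ln x-x+1\ge0$. For every $w>0$,
$$\operatorname{Ent}(H)=w\big[\mathbb EI(H/w)-I(\mathbb EH/w)\big]\le w\,\mathbb EI(H/w), \tag{6}$$
with equality at $w=\mathbb EH$. The functional $J_\alpha$ is convex and positively homogeneous, hence subadditive. It does not increase under conditional expectation.

Truncation does not increase $\mathcal K$. With $H_t=\min\{H,t\}$, for almost every $t$,
$$\frac{d}{dt}\mathcal K(H_t)=\frac{\Pr(H>t)}{\mathbb EH_t}\Big(\ln t-\frac{\mathbb E[H_t\ln H_t]}{\mathbb EH_t}\Big)\ge0. \tag{7}$$

Constraint (1) gives $h_\pi(z)\le|z|/b_0$. The feasible set of (2) is therefore convex, bounded and closed in $L^2$. By weak compactness the maximum is attained.

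**Lemma A (Scale and slack).** *Let $\alpha>0$ and $a=\min\{\alpha,1\}$.*

1. *We have $ca\le\Phi(\alpha)\le Ca$.*
2. *Let $t\ge0$. A family satisfying (1) and $J_\alpha(h_\pi)\le ta\alpha$ for all $\pi$ has value at most $(1+Ct)\Phi(\alpha)$.*
3. *For $\epsilon\in(0,1/3)$ there are $R,\delta>0$, independent of $\alpha$, and a family $h_\pi=w_\pi f_\pi$ of value at least $(1-3\epsilon)\Phi(\alpha)$ such that*
$$\mathbb Ef_\pi=1,\quad f_\pi\le R,\quad w_\pi\le Ca,\quad \mathbb EI(f_\pi)\le(1-2\delta)\alpha,\quad \sum_\pi B_\pi(z)h_\pi(z)\le(1-\epsilon)|z|.$$

*Proof.* Give every policy the function $h^0(z)=\frac{a}{4|\Pi|}\mathbf 1\{|z|\ge a/4\}$. This family satisfies (1). Since $\Pr(|Z|<a/4)\le a/5$, we have $\mathcal K(h^0)\le-\ln(1-a/5)\le\alpha/4$. Thus
$$\mathbb Eh^0\ge ca,\qquad J_\alpha(h^0)\le-ca\alpha .$$
This proves the lower bound in part 1. It also proves part 2, because $(h_\pi+Cth^0)/(1+Ct)$ is feasible for a suitable $C$.

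A feasible $h_\pi$ has mean $w\le1/b_0$. It is at most $w/2$ on $\{|z|\le b_0w/2\}$. If $w>0$, then (6) gives
$$\alpha\ge\mathcal K(h_\pi)\ge I(1/2)\Pr(|Z|\le b_0w/2)\ge cw. \tag{8}$$
Hence $w\le Ca$, which completes part 1.

For part 3, truncate an optimal family at $R_0a$. It stays feasible by (7). If $\alpha\ge1$, each mean falls by at most $\mathbb E(|Z|/b_0-R_0)_+$. If $\alpha<1$, the normalized function $f=h_\pi/w$ has $\mathbb E[f(\ln f)_+]\le2$. Its mean then falls by at most $2Ca/\ln(R_0/C)$. So a large $R_0$, independent of $\alpha$, retains a fraction $1-\epsilon$ of the value.

Now use the family
$$(1-\epsilon)\big[(1-\epsilon)\min\{h_\pi,R_0a\}+\epsilon h^0\big].$$
Its means lie between $c\epsilon a$ and $Ca$. Its functions are at most $(R_0+1)a$ and have $J_\alpha\le-c\epsilon a\alpha$. These bounds give $R$ and $\delta$. □

**Lemma B (One capped function).** *Fix $c_+,c_-\ge0$, not both zero. Let $\bar h(z)=|z|/c_\pm$ according to the sign of $z$, with no cap on a side where $c_\pm=0$. As $\alpha\to0$,*
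$$\sup\{\mathbb Eh:0\le h\le\bar h,\ J_\alpha(h)\le0\}=(1+o(1))\frac{4\sqrt{2\pi}\,\alpha}{c_++c_-}.$$

*Proof.* Among functions below $\bar h$ with a given mean, the truncation $h_t=\min\{\bar h,t\}$ with that mean has least entropy. Indeed, convexity gives
$$\mathbb E[h\ln h-h_t\ln h_t]\ge\mathbb E[(h-h_t)\ln(h_t/t)]\ge0,$$
because $h\le h_t$ wherever $h_t<t$.

As $t\to0$, we have $\mathbb Eh_t=t(1-O(t))$. Since $\int_0^1I=1/4$, identity (6) with $w=t$ gives
$$\mathcal K(h_t)=(1+o(1))\frac{t(c_++c_-)}{4\sqrt{2\pi}}.$$
The claim follows from the monotonicity (7). □

**Lemma C (Normal scores).** *Suppose the distribution function of $Y$ is within $Cn^{-1/2}$ of the standard normal one. There is a standard normal $Z$, a function of $Y$ and an independent uniform variable, with*
$$\Pr\big(|Y-Z|>|Z|/\ln n\big)\le n^{-1/2+o(1)}.$$

*Proof.* Let $F_0$ and $\varphi$ be the normal distribution function and density. Choose $F_0(Z)$ uniformly between $F_Y(Y-)$ and $F_Y(Y)$. Then $Z$ is standard normal and $|F_0(Z)-F_0(Y)|\le Cn^{-1/2}$. On the displayed event,
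$$\frac{|Z|}{\ln n}\,\varphi\big((1+1/\ln n)Z\big)\le Cn^{-1/2}.$$
This forces $|Z|\le C'n^{-1/2}\ln n$ or $Z^2\ge(1-o(1))\ln n$. Both have probability at most $n^{-1/2+o(1)}$. □

## B THE COST LOWER BOUND

Fix an optimal exact policy, which we may take to be deterministic. Let $T$ be its stopping time and $\mathscr F_t$ its record. Once the other mechanisms are fixed, it acts on item $g$ as a deterministic local policy $\pi_g$. Thus $\pi_g$ is independent of $\omega_g$, and
$$\Delta=\sum_g\mathbb EG_{\pi_g}.$$
For $s\ni g$, define the margin without $g$ by $D_{sg}=K_s-X_g-(k-1)$. For fixed $g$ the sets $s\setminus\{g\}$ are disjoint. The $d$ margins are therefore independent copies of $D=\mathrm{Bin}(n-1,p)-(k-1)$.

### B.1 A budget at every margin

**Lemma D (Conditional budget).** *For every slice $s$ and every value $j$ of $D$,*
$$\sum_{g\in s}\mathbb E[B_{\pi_g}(j)\mid D_{sg}=j]\le|j|.$$

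*Proof.* Let $j\ge0$. The events $X_g=1$ and $D_{sg}=j$ imply $K_s=k+j$. On that event an exact policy leaves at most $j$ passing items of $s$ unresolved. Hence
$$\sum_{g\in s}\mathbb E[B^+_{\pi_g};D_{sg}=j]\le j\Pr(K_s=k+j)=j\,\frac{np}{k+j}\Pr(D=j)\le j\Pr(D=j).$$
For $j<0$, put $i=k-1+j<np$. On $K_s=i$ at most $|j|$ failing items are unresolved. The same argument applies with
$$\Pr(K_s=i)=\frac{n(1-p)}{n-i}\Pr(D=j)\le\Pr(D=j).\qquad\square$$

At $j=0$ the lemma shows that $\pi_g\in\Pi$ requires all $d$ margins to be nonzero. Since $\Pr(D=0)\ge c/\sqrt n$, this proves the exponential bound quoted in Section 5.

Now draw $g$ uniformly, and draw $s$ uniformly among its slices, independently of the batch. For $\pi\in\Pi$ put
$$P_\pi=\Pr(\pi_g=\pi),\qquad w_\pi=\frac{\sqrt n}{\sigma}P_\pi,\qquad\text{so that}\qquad \Delta\le\frac{N\sigma}{\sqrt n}\sum_{\pi\in\Pi}G_\pi w_\pi. \tag{9}$$
Discard the policies with $w_\pi<a/\ell$. This changes the sum by $o(a)$. For the others define
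$$f_\pi(j)=\frac{\Pr(\pi_g=\pi\mid D_{sg}=j)}{P_\pi},\qquad Y=\frac{D}{\sigma\sqrt n}.$$
Then $P_\pi\ge\sigma m/(n\ell)$, and Lemma D gives
$$\sum_\pi B_\pi(Y)\,w_\pi f_\pi(D)\le|Y|. \tag{10}$$

Conditioning on $\{\pi_g=\pi\}$ changes the law of the $d$ margins by relative entropy at most $\ln(1/P_\pi)$. Relative entropy from a product law is at least the sum over its marginals. The average conditional marginal has density $f_\pi$. By convexity and (5),
$$d\,\mathbb EI(f_\pi(D))\le\ln(1/P_\pi)\le\ell+2\ln d+O(\ln\ell). \tag{11}$$
In particular $\mathbb EI(f_\pi(D))=O(\alpha)$. By (10), $w_\pi\le\mathbb E|Y|/b_0\le C$. Repeating (8) for $Y$, with Berry–Esseen, gives $cw_\pi-Cn^{-1/2}\le O(\alpha)$. Therefore
$$w_\pi\le Ca. \tag{12}$$

### B.2 Small margins are learned late

When $d\le\ell^5$, the right side of (11) is $(1+o(1))\ell$. For larger $d$ we must remove the term $2\ln d$.

Assume $d>\ell^5$, so that $a=\alpha<\ell^{-4}$. By (12), choose $W=Cm$ with $W\ge\sigma\sqrt n\sum_\pi w_\pi$. Define
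$$\tilde f_\pi(j)=\begin{cases}\min\{f_\pi(j),1\},&|j|\le W,\\ 1,&|j|>W.\end{cases}$$
The choice of $W$ ensures that (10) still holds with $\tilde f_\pi$. Also $\Pr(|D|\le W)=O(\alpha)$, so $\mathbb E\tilde f_\pi(D)=1-o(1)$.

**Lemma E (Entropy available to an adaptive policy).** *If $d>\ell^5$, every retained policy satisfies*
$$d\,\mathbb EI(\tilde f_\pi(D))\le\ell+O(\ln\ell).$$

*Proof.* Write $\tilde f=\tilde f_\pi$, $y=1-\tilde f$ and $\Lambda=d\,\mathbb Ey(D)=O(\ell)$. Since $I(\tilde f)\le y$, we may assume $\Lambda>2$.

*A clock for each slice.* Put $q=\lceil m^2\ell^7\rceil<n$. Let $T_s$ be the earlier of $T$ and the first time that $s$ has only $q$ unresolved items. Define
$$\psi_{sg}=\mathbb E[y(D_{sg})\mid\mathscr F_{T_s}].$$
At time $T_s$, at least $q-1$ items of $s\setminus\{g\}$ are unresolved. The conditional variance of $D_{sg}$ is thus at least $cq$. The function $y$ vanishes outside $[-W,W]$, so Berry–Esseen gives
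$$0\le\psi_{sg}\le CW/\sqrt q\le\ell^{-3}.$$

For the analysis, continue the record after $T$ by resolving all remaining items, one query at a time. Fix $g$. The martingale $M_s(t)=\mathbb E[y(D_{sg})\mid\mathscr F_t]$ moves only when an item of $s\setminus\{g\}$ is queried. Each query can move at most one of these $d$ martingales, and which one is known beforehand. Consequently, any product over $s\ni g$ of martingale transforms of the $M_s$ is a martingale.

*The forecasts concentrate.* Apply this to the stopped martingales $M_s(t\wedge T_s)$. For $\theta>0$, convexity of the exponential gives
$$\mathbb Ee^{-\theta\ell^3\sum_s\psi_{sg}}\le\mathbb E\prod_{s\ni g}\big[1-(1-e^{-\theta})\ell^3\psi_{sg}\big]=\big[1-(1-e^{-\theta})\ell^3\Lambda/d\big]^d\le e^{-(1-e^{-\theta})\ell^3\Lambda}.$$
Taking $\theta=1/\Lambda$ yields
$$\Pr\Big(\sum_{s\ni g}\psi_{sg}<\Lambda-1\Big)\le e^{-\ell^3/(2\Lambda)}\le e^{-c\ell^2}. \tag{13}$$

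*Few items survive until the forecasts arrive.* Let $\tau$ be the first time $t$ at which
$$\sum_{s\ni g:\,T_s\le t}\psi_{sg}\ge1 .$$
Let $E_g$ be the event that $\tau<\infty$ and $g$ is unresolved at $\tau$. On $E_g$, item $g$ was unresolved at every $T_s\le\tau$. Therefore
$$\Pr(E_g)\le\sum_{s\ni g}\mathbb E[\psi_{sg};\,g\text{ unresolved at }T_s]\le\sum_{s\ni g}\Pr(|D_{sg}|\le W,\ g\text{ unresolved at }T_s).$$
Fix $s$ and sum the last probability over $g\in s$.

* On $T_s<T$ exactly $q$ items are unresolved. This part contributes at most $q\Pr(|K_s-k|\le W+1)=O(q\alpha)$.
* On $T_s=T$, Lemma D bounds the contribution by $b_0^{-1}W\Pr(|D|\le W)=O(m\alpha)$.

There are $Nd/n$ slices and $d\alpha=\ell$. Hence
$$\frac1N\sum_g\Pr(E_g)=O(\ell q/n). \tag{14}$$

*The remaining margins are still random.* Call $s\ni g$ *late* if $T_s\ge\tau$. For each late slice take the process that equals one until $T_s$ and equals $(1-M_s(t))/(1-\psi_{sg})$ afterwards. The set of late slices is known at $\tau$, and the product of these processes is then one. Thus, on $\{\tau<\infty\}$,
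$$\mathbb E\Big[\prod_{s\text{ late}}\frac{\tilde f(D_{sg})}{1-\psi_{sg}}\ \Big|\ \mathscr F_\tau\Big]=1. \tag{15}$$

Put $\mathcal L_g=e^\Lambda\prod_{s\ni g}\tilde f(D_{sg})\le e^\Lambda$. Suppose that $g$ is unresolved at $T$ and $\sum_s\psi_{sg}\ge\Lambda-1$. Then $\tau\le T$, so $E_g$ holds. The slices that are not late have total forecast below one, so the late ones have total forecast at least $\Lambda-2$. Since $\tilde f\le1$, the product in (15) is at least $e^{-2}\mathcal L_g$.

With $g$ uniform again, (13)–(15) give
$$\mathbb E[\mathcal L_g;\ g\text{ unresolved at }T]\le O(\ell q/n)+e^{\Lambda-c\ell^2}=O(\ell q/n). \tag{16}$$

*Conclusion.* Choose a mechanism $\omega^\pi$ that $\pi$ leaves unresolved. Let $A=\{\pi_g=\pi,\ \omega_g=\omega^\pi\}$. Then $\Pr(A)\ge b_0P_\pi$, and $g$ is unresolved at $T$ on $A$. Given $A$, the average law of the margins still has density $f_\pi$. Also $f_\pi\ln\tilde f=\tilde f\ln\tilde f$. Jensen's inequality and (16) give
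$$d\,\mathbb EI(\tilde f(D))=\mathbb E[\ln\mathcal L_g\mid A]\le\ln\frac{C\ell q}{nP_\pi}\le\ln(Cm\ell^9)=\ell+O(\ln\ell).\qquad\square$$

### B.3 Passing to the program

Set $H_\pi=w_\pi f_\pi(D)$ if $d\le\ell^5$, and $H_\pi=w_\pi\tilde f_\pi(D)$ otherwise. Set $H_\pi=0$ for discarded policies. By (6), (10)–(12) and Lemma E,
$$\sum_\pi B_\pi(Y)H_\pi\le|Y|,\qquad \mathbb EH_\pi=w_\pi-o(a),\qquad J_\alpha(H_\pi)\le o(a\alpha).$$
Moreover $\mathbb EH_\pi^2\le Ca^2\ell^8$. In the first case this follows from $H_\pi\le|Y|/b_0$ and $a\ge\ell^{-4}$. In the second, $H_\pi\le Ca$.

Couple $Y$ to $Z$ by Lemma C, and set every $H_\pi$ to zero on the exceptional event. By Cauchy–Schwarz, each mean falls by $o(a)$. By (6), each entropy rises by at most $\mathbb EH_\pi\cdot n^{-1/2+o(1)}$, which is $o(a\alpha)$ by (5).

Off the exceptional event, $Y$ and $Z$ have the same sign and $|Y|\le(1+1/\ln n)|Z|$. Divide by $1+1/\ln n$ and take conditional expectations given $Z$. The resulting family satisfies (1), with $J_\alpha\le o(a\alpha)$. Parts 1 and 2 of Lemma A give
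$$\sum_\pi G_\pi w_\pi\le(1+o(1))\Phi(\alpha).$$
With (9), this proves that $\Delta$ is at most the right side of (3).

## C EXECUTING THE ALLOCATION

Fix $\epsilon\in(0,1/3)$ and take $w_\pi,f_\pi,R,\delta$ from part 3 of Lemma A. Put
$$\nu=m^2\ell^{-4},\qquad \bar Q=e^{(1-\delta)\ell},\qquad \kappa_\pi=\sigma\sqrt n\,w_\pi/\nu .$$
By (5), $e^\ell\le\nu\le n\ell^{-4}$ and $\kappa_\pi=O(m/\nu)=O(\ell^4e^{-\ell})$. Hence $\sum_\pi\kappa_\pi\bar Q<1$.

**Procedure 1.**

1. Reserve each item independently with probability $\nu/n$. Resolve all other items by an optimal full routine. Let $S_s$ be the sum of $X_g-p$ over the unreserved items of $s$.
2. Put $Y_s=S_s/\big(\sigma\sqrt{(n-1)(1-\nu/n)}\big)$. For each slice containing a reserved item, draw a score $Z_s$ by Lemma C with a fresh uniform variable. Use the law that $Y_s$ has when one given item of $s$ is reserved. Call $s$ *good* if $|Y_s-Z_s|\le|Z_s|/\ln n$.
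3. For reserved $g$, let $Q_{g\pi}=\prod_{s\ni g}f_\pi(Z_s)$ if all its slices are good and this product is at most $\bar Q$. Otherwise let $Q_{g\pi}=0$. Independently for each reserved $g$, run $\pi$ with probability $\kappa_\pi Q_{g\pi}$. With the remaining probability, run the optimal full routine.
4. The *deficit* of $s$ is $(k-L_s)_+$ if $S_s\ge0$, and $(U_s-k+1)_+$ otherwise. While some slice has a positive deficit and an unresolved item, resolve such an item.

At the end, each slice has zero deficit or is completely resolved. The procedure is therefore exact on every batch.

### C.1 The saving before repair

Given that $g$ is reserved, its $d$ scores are independent standard normals. Tilt each by $f_\pi$. Then $\mathbb E[Q_{g\pi}\mid g\text{ reserved}]$ is the tilted probability that all its slices are good and $\sum_{s\ni g}\ln f_\pi(Z_s)\le(1-\delta)\ell$.

The tilted probability that some slice is not good is at most $dRn^{-1/2+o(1)}=o(1)$. The sum of logarithms has tilted mean $d\,\mathbb EI(f_\pi)\le(1-2\delta)\ell$. Its variance is $O(\ell)$, because $x\ln^2x\le C\,I(x)$ on $[0,R]$. By Chebyshev's inequality, $\mathbb E[Q_{g\pi}\mid g\text{ reserved}]=1-o(1)$.

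Every assignment is made before its item is queried. Steps 1–3 therefore save, in expectation,
$$(1-o(1))\,N\frac\nu n\sum_\pi\kappa_\pi G_\pi\ \ge\ (1-3\epsilon-o(1))\frac{N\sigma}{\sqrt n}\Phi(\alpha). \tag{17}$$

### C.2 The repair fee

**Lemma F (Small deficits).** *After step 3, each slice has expected deficit $O\big(m/(d\ell^2)\big)$.*

*Proof.* Fix $s$. Let $\Xi$ be the sum over its reserved items of $p-l_g$ if $S_s\ge0$, and of $u_g-p$ otherwise. The deficit is at most $(1+\Xi-|S_s|)_+$.

Let $\mathscr H$ record which items of $s$ are reserved, the results of its other items, and its score. Except with probability $e^{-c\nu}$, the slice has at most $(1+\epsilon/2)\nu$ reserved items. The exception contributes at most $ne^{-c\nu}$, which is negligible. Condition on a value of $\mathscr H$ outside this exception.

*Mean.* Given all data from steps 1 and 2, the terms of $\Xi$ are independent and bounded by one. Their means are $\sum_\pi\kappa_\pi Q_{g\pi}B_\pi(S_s)$.

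The other slices through a reserved $g\in s$ meet $s$ only in $g$. Given $\mathscr H$, their scores are still independent standard normals. Thus
$$\mathbb E[Q_{g\pi}\mid\mathscr H]\le f_\pi(Z_s)\mathbf 1\{s\text{ good}\}\le R .$$
For a good slice, $S_s=(1+o(1))\sigma\sqrt n\,Z_s$. The budget slack in Lemma A gives
$$\mathbb E[\Xi\mid\mathscr H]\le(1+\epsilon/2)(1-\epsilon)(1+o(1))|S_s|\le(1-\epsilon/3)|S_s|. \tag{18}$$

*Variance.* All moments in this step are conditional on $\mathscr H$. We have $\operatorname{Var}Q_{g\pi}\le R\bar Q$. The variable $Q_{g\pi}$ depends on the step 1 data in $d-1$ disjoint blocks of $n-1$ items, and on the uniform variables of those slices. It is symmetric within each block.

Take another reserved item $g'\in s$. Only $s$ contains both $g$ and $g'$, so they use different uniform variables. Let $O$ be the set of items lying in blocks of both. It has fewer than $d$ elements in any one block. By independence of the remaining inputs,
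$$\operatorname{Cov}(Q_{g\pi},Q_{g'\pi})=\operatorname{Cov}\big(\mathbb E[Q_{g\pi}\mid O],\ \mathbb E[Q_{g'\pi}\mid O]\big),$$
where we condition on the data of the items in $O$.

The blocks of $g$ contain $\lfloor(n-1)/d\rfloor$ disjoint sets with the same block counts as $O$. The centered conditional expectations of $Q_{g\pi}$ on these sets are orthogonal projections. By symmetry they have equal norms. Bessel's inequality gives $\operatorname{Var}\mathbb E[Q_{g\pi}\mid O]\le2R\bar Qd/n$. The same holds for $g'$, so the covariance is at most $2R\bar Qd/n$.

The law of total variance now yields
$$\operatorname{Var}(\Xi\mid\mathscr H)\le C\nu+C\frac{m^2}{\nu^2}\,\bar Q\Big(\nu+\frac{\nu^2d}{n}\Big)=O(\nu). \tag{19}$$
Here we used $m^2\bar Q/\nu=\ell^4\bar Q\le\nu$ and $\bar Qd/n\le n^{-1/2}\le\ell^{-4}$.

*Averaging.* By (18) and (19), the conditional expected deficit is at most $C\min\{\sqrt\nu,\ \nu/|S_s|\}$. Berry–Esseen gives $\Pr(|S_s|\le x)\le Cx/\sqrt n$ for $x\ge1$. Summing over dyadic ranges of $|S_s|$ bounds the expected deficit by
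$$\frac{C\nu\ln n}{\sqrt n}=Cma\,\ell^{-4}\ln n=O\Big(\frac{m}{d\ell^2}\Big).\qquad\square$$

Each completion in step 4 has bounded fee. It lowers the deficit of its slice by one with conditional probability at least $b_0$, and it never raises another deficit. The expected repair fee is therefore at most
$$C\,\frac{Nd}{n}\cdot\frac{m}{d\ell^2}=o\Big(\frac{Na}{\sqrt n}\Big).$$
By part 1 of Lemma A, this is negligible against (17). Letting $\epsilon\to0$ completes the proof of Theorem 1. □

## D THE THRESHOLD AND THE VALUE OF HINTS

**Proof of Theorem 2.** Every feasible family satisfies
$$\sum_\pi G_\pi h_\pi(z)\le\rho(z)\sum_\pi B_\pi(z)h_\pi(z)\le\rho(z)|z|.$$
Its value equals $\Phi_\infty$ exactly when both inequalities are equalities almost everywhere. In that case $h_\pi$ vanishes on any half-line whose price $\pi$ does not attain.

Tilting $Z$ by $Z_+$ gives the Rayleigh law, whose expected logarithm is $(\ln2-\gamma)/2$. Since $\mathbb EZ_+=1/\sqrt{2\pi}$,
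$$\mathcal K(Z_+)=\frac{\ln4\pi-\gamma}{2},\qquad \mathcal K\big(\rho(Z)|Z|\big)=\mathcal K(Z_+)-\mathrm H_2\Big(\frac{\rho_+}{\rho_++\rho_-}\Big).$$
The second identity holds because that tilt is a mixture of the two one-sided tilts, which have disjoint supports.

Suppose one policy attains both prices. If $\Phi(\alpha)=\Phi_\infty$, subadditivity applied to $\sum_\pi G_\pi h_\pi$ gives $J_\alpha(\rho(Z)|Z|)\le0$. This says $\alpha\ge\alpha_*$. Conversely, for such $\alpha$, give that policy the function $|z|/B_\pi(z)$. It is proportional to $\rho(z)|z|$, so it is feasible and attains $\Phi_\infty$.

Suppose no policy attains both prices. If $\Phi(\alpha)=\Phi_\infty$, then the sum of $B_\pi^+h_\pi$ over the policies attaining $\rho_+$ equals $z_+$. Subadditivity gives $J_\alpha(Z_+)\le0$, so again $\alpha\ge\alpha_*$. Conversely, for such $\alpha$, give the whole budget of each half-line to a policy attaining its price.

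The statements about $\Delta$ follow from Theorem 1 and the monotonicity of $\Phi$. □

**Proof of Corollary 1.** Here $\alpha\to0$. For the result-only interface, Lemma B with $(c_+,c_-)=(p,1-p)$ gives $\Phi(\alpha)=(1+o(1))4\sqrt{2\pi}\,r\alpha$. Theorem 1 then gives (4).

In an advisory interface, $v=r$ and every resolved path pays at least $r$. Hence $G_\pi\le r(B_\pi^++B_\pi^-)$. For a feasible family, put $h^\pm=\sum_\pi B^\pm_\pi h_\pi$. Subadditivity gives $J_\alpha(h^\pm)\le0$. By (1), $h^+(z)\le z$ for $z\ge0$ and $h^-(z)\le|z|$ for $z<0$. Apply Lemma B with $(c_+,c_-)=(1,0)$ and $(0,1)$ to obtain
$$\Phi(\alpha)\le(1+o(1))\,8\sqrt{2\pi}\,r\alpha .$$

For the symmetric hint, consider the policy with $B^+=\varepsilon_h/2$. Give it a share $\sqrt{\varepsilon_h}$ of the budget on $z>0$ and a share $1-\sqrt{\varepsilon_h}$ on $z<0$. Give its mirror the rest. Each is then an instance of Lemma B with $c_++c_-=(1+2\sqrt{\varepsilon_h})/2$. Their total value is
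$$(1+o(1))\,\frac{8\sqrt{2\pi}\,(r-2c_h)\,\alpha}{1+2\sqrt{\varepsilon_h}},$$
which gives the stated ratio. □
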